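# CONDITIONAL SUBGRADIENT METHODS FOR QUASI-CONVEX OPTIMIZATION PROBLEMS WITHOUT COERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yu, Li and Yang proved that the conditional subgradient method with diminishing stepsizes $v_k$ generates a minimizing sequence when the quasi-convex objective is continuous, coercive and satisfies a Hölder condition. We study what remains true in $\mathbb R^n$ without coercivity. Suppose that the objective is upper semicontinuous, that a minimizer exists, and that no iterate is a minimizer. We prove that the iterates are asymptotic to a minimizing sequence whenever $v_k^2\sum_{i\le k}v_i^2$ is bounded. For nonincreasing stepsizes and $n\ge5$ this condition is also necessary, even under the Hölder condition. For $v_k=(k+1)^{-\gamma}$ it reads $\gamma\ge1/4$. For nonincreasing stepsizes and $n\ge3$, the objective values converge on all continuous problems of this kind exactly when the stepsizes are square summable. Finally, if the objective is stable at the optimal level (for instance, uniformly continuous, or continuous and coercive), the values converge to the infimum for all diminishing stepsizes, even with vanishing errors and without a minimizer.

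*2020 Mathematics Subject Classification.* Primary 65K05, 90C26; Secondary 49M37.

*Key words and phrases.* Conditional subgradient method; quasi-convex optimization; unbounded sublevel sets; diminishing stepsizes.

## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is quasi-convex and $X\subseteq\mathbb R^n$ is nonempty, closed and convex. We write $f_*\in[-\infty,\infty)$ for the infimum, $X^*$ for the possibly empty set of minimizers, and $X_t:=\{x\in X:f(x)\le t\}$.

The normalized subgradient method goes back to Polyak [9]. Its classical *diminishing stepsize rule* is

$$v_k>0,\qquad \lim_{k\to\infty}v_k=0,\qquad \sum_{k=0}^\infty v_k=\infty.\tag{1.2}$$

For upper semicontinuous quasi-convex objectives, Kiwiel [7] showed that (1.2) gives $\liminf f(x_k)=f_*$. Under further conditions he obtained convergence to a generalized solution set and, for square summable stepsizes, convergence of the iterates. Inexact versions were studied in [4]. The conditional method, which adds a normal vector of $X$ to the search direction, is due to Larsson, Patriksson and Strömberg [8] in the convex case.

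Hu, Yu, Li and Yang [5] extended the conditional method to continuous quasi-convex functions satisfying a Hölder condition. Their theorem for the rule (1.2), [5, Theorem 3.4], gives $\liminf f(x_k)=f_*$. It gives convergence of the whole sequence of values if either $f$ is coercive or $\sum v_k^2<\infty$. The later paper [3] adds best-iterate complexity bounds, as well as rates under weak sharp minima; see also [6] for compact feasible sets.

Coercivity and square summability both serve to keep the iterates bounded. Without them, the iterates can escape even on a simple fractional problem.

**Example 1.1.** Let $X=\mathbb R^2$, and let $f(a,b):=\min\{1,\max\{|b|/a,\,1-a\}\}$ for $a>0$ and $f(a,b):=1$ otherwise. Then $X^*=[1,\infty)\times\{0\}$. Start at $(2,b_0)$ with $|b_0|\le1$, and let $v_k\le 1$. As long as the iterates avoid $X^*$, the search direction at $x_k$ is orthogonal to $x_k$. Hence $\|x_{k+1}\|^2=\|x_k\|^2+v_k^2$.

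Our first contribution is a convergence theorem that needs neither coercivity, nor the Hölder condition, nor square summability. Let $f$ be upper semicontinuous, let $X^*\ne\emptyset$, and suppose that no iterate lies in $X^*$. Theorem 3.5 shows that (1.2) and

$$\sup_{k}\ v_k^2\sum_{i=0}^k v_i^2<\infty\tag{1.3}$$

imply

$$\lim_{k\to\infty}\operatorname{dist}(x_k,X_t)=0\quad\text{for every }t>f_*.\tag{1.4}$$

For continuous coercive $f$, property (1.4) is equivalent to the conclusion of [5, Theorem 3.4(ii)].

Our second contribution, Theorem 4.1, shows that this result is optimal for nonincreasing stepsizes, even within the class of functions considered in [5]. If (1.3) fails and $n\ge5$, the distances in (1.4) can be unbounded. If $\sum v_k^2=\infty$ and $n\ge3$, one cannot replace (1.4) by $f(x_k)\to f_*$ or by $\operatorname{dist}(x_k,X^*)\to0$. In particular, coercivity cannot simply be deleted from [5, Theorem 3.4(ii)].

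Our third contribution, Theorem 5.3, replaces both coercivity and the Hölder condition by a weaker property, which we call stability at the optimal level. Under this property, $f(x_k)\to f_*$ for all stepsizes satisfying (1.2), even with vanishing errors and even if $X^*=\emptyset$. For uniformly continuous $f$ and errors with upper limit $\epsilon$, we obtain $\limsup f(x_k)\le f_*+(13n+2)\epsilon$. The corresponding estimate of the values in [5, Theorem 4.4] concerns only the lower limit.

The closest work to the third contribution is on last iterates for convex functions. Zamani and Glineur [11] treat Lipschitz objectives, and Takezawa and Gorbunov [10] treat Hölder smooth ones. Beretta, Cesari, Colomboni and Paudice [1] proved, for convex Lipschitz objectives and constant stepsizes, that the gap between the last and the best iterate is at most linear in the dimension. We borrow their idea of following the last visits to successive levels. We combine it with a linear bound on the length of self-approaching sequences, due to Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [2]. The results in [1, 10, 11] rely on convexity and on a global modulus for $f$ or its gradient. To our knowledge, the threshold (1.3) has not appeared before.

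Section 2 collects definitions and two lemmas. Section 3 proves that (1.3) is sufficient, and Section 4 constructs the counterexamples. Section 5 treats stable objectives and the inexact method.

## 2. Notations and preliminary results

We write $\mathbf B(x,r)$ for the closed Euclidean ball, and $\mathbf B$ and $\mathbf S$ for the unit ball and unit sphere. The projection onto $X$ is $P_X$, and the normal cone is $N_X(x):=\{\mu:\langle\mu,y-x\rangle\le0\ \forall y\in X\}$. The strict and non-strict sublevel sets of $f$ in $\mathbb R^n$ are $\operatorname{lev}_{<t}f$ and $\operatorname{lev}_{\le t}f$. Given stepsizes, we put $V_k:=\sum_{i=0}^kv_i^2$. Our only standing assumption on the objective is the following.

- $f:\mathbb R^n\to\mathbb R$ is quasi-convex and upper semicontinuous.

**Definition 2.1** ([4, 7]). For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential of $f$ at $x$ is

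$$\partial^*_\epsilon f(x):=\{g:\langle g,y-x\rangle\le0\ \ \forall y\in\operatorname{lev}_{<f(x)-\epsilon}f\}.$$

The quasi-subdifferential is $\partial^*f(x):=\partial_0^*f(x)$.

The *Hölder condition* of order $p>0$ and modulus $L$, assumed in [5], requires $X^*\neq\emptyset$ and $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ on $\mathbb R^n$. Our convergence theorems do not use it, but our counterexamples satisfy it.

**Definition 2.2.** We say that $f$ is *stable at the optimal level* if for every $t>f_*$ there are $s>f_*$ and $r>0$ such that $X_s+r\mathbf B\subseteq\operatorname{lev}_{\le t}f$.

**Lemma 2.3.** *The function $f$ is stable at the optimal level in each of the following cases:*

(i) *$f$ is uniformly continuous on $X_s+\mathbf B$ for some $s>f_*$;*

(ii) *$f$ is continuous and $X^*$ is nonempty and bounded, as happens when $f$ is continuous and coercive.*

*Proof.* Case (i) follows directly from the definition. In case (ii), choose $R$ with $X^*\subseteq\operatorname{int}(R\mathbf B)$. The compact sets $X_s\cap R\mathbf S$ decrease to the empty set as $s\downarrow f_*$, so one of them is empty. By convexity, the corresponding $X_s$ lies in $R\mathbf B$, and (i) applies. □

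The next lemma is a form of [2, Theorem 1]. There, self-approaching sequences are shown to have length at most $8n$, because their successive differences are nearly orthogonal on average. For completeness we prove the form we need, with a larger constant. The increasing weights are in the spirit of [11].

**Lemma 2.4.** *Let $y_0,\dots,y_m\in\mathbb R^n$ satisfy $y_{i+1}\ne y_i$ for $0\le i<m$, and*

$$\|y_{i+1}-y_j\|\le\|y_i-y_j\|\quad\text{for }0\le j<i<m.$$

*Then $m\le13n$.*

*Proof.* For $i<m$, put $r_i:=\|y_i-y_{i+1}\|$ and $u_i:=(y_i-y_{i+1})/r_i$. The hypothesis says that

$$h_{ij}:=\langle u_i,y_i-y_j\rangle-r_i/2\ge0\quad\text{for }j<i<m.$$

Fix $j$. Let $t_{j-1}:=0$, $t_j:=1$, and $t_i:=\max\{t_{i-1},h_{ij}/r_i\}$ for $i>j$. Put $T_i:=\sum_{l=j}^it_lr_lu_l$. Summation by parts gives $T_{i-1}=\sum_{l=j}^{i-1}(t_l-t_{l-1})(y_l-y_i)$, so $\langle u_i,T_{i-1}\rangle\le-h_{ij}-t_{i-1}r_i/2$. Therefore

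$$\|T_i\|^2-\|T_{i-1}\|^2\le-2t_ir_ih_{ij}+t_i(t_i-t_{i-1})r_i^2\le-h_{ij}^2.$$

The last step uses $t_ir_i\ge h_{ij}$, with equality whenever $t_i\ne t_{i-1}$. Since $\|T_j\|=r_j$, we obtain $\sum_{i>j}h_{ij}^2\le r_j^2$.

For $i>j+1$ we have $r_j\langle u_i,u_j\rangle=h_{i,j+1}-h_{ij}$, whose square is at most $h_{i,j+1}^2+h_{ij}^2$. Also $r_{j+1}\le\|y_{j+2}-y_j\|+r_j\le2r_j$. Bounding the term $i=j+1$ by $1$, we find

$$\sum_{i>j}\langle u_i,u_j\rangle^2\le1+4+1=6.$$

Thus the Gram matrix of $u_0,\dots,u_{m-1}$ has trace $m$, rank at most $n$, and squared Frobenius norm at most $13m$. The Cauchy–Schwarz inequality for its eigenvalues gives $m^2\le13mn$. □

## 3. Conditional subgradient method and convergence analysis

**Algorithm 3.1.** Choose $x_0\in X$ and positive stepsizes $\{v_k\}$. At iteration $k$, choose $g_k\in\partial^*f(x_k)\cap\mathbf S$ and $\mu_k\in N_X(x_k)\cap\mathbf B$, and set

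$$x_{k+1}:=P_X(x_k-v_k(g_k+\mu_k)).$$

This includes the method of [5] from its first feasible iterate onwards. The choice $\mu_k=0$ gives the usual subgradient method. Since $P_X$ is nonexpansive,

$$\|x_{k+1}-x_k\|\le2v_k.\tag{3.1}$$

The next two lemmas are standard; compare [5, 7].

**Lemma 3.2.** *Let $z\in X$ and $r\ge0$ satisfy $\mathbf B(z,r)\subseteq\operatorname{cl}\operatorname{lev}_{<f(x_k)}f$. Then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2rv_k+4v_k^2.\tag{3.2}$$

*Proof.* Testing $g_k$ at $z+rg_k$ gives $\langle g_k,x_k-z\rangle\ge r$. Moreover, $\langle\mu_k,x_k-z\rangle\ge0$ and $\|g_k+\mu_k\|\le2$. Now expand the right side of $\|x_{k+1}-z\|^2\le\|x_k-z-v_k(g_k+\mu_k)\|^2$. □

**Lemma 3.3.** *Assume* (1.2) *and let $t>f_*$. Then $f(x_k)\le t$ for infinitely many $k$.*

*Proof.* By upper semicontinuity, $\mathbf B(z,r)\subseteq\operatorname{lev}_{\le t}f$ for some $z\in X$ and $r>0$. If the claim failed, (3.2) would give $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-rv_k$ for all large $k$. This contradicts $\sum v_k=\infty$. □

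The key estimate bounds the size of an excursion from $X_t$, however many iterations it lasts.

**Lemma 3.4.** *Let $j<N$, and suppose that $f(x_j)\le t<f(x_k)$ for $j<k\le N$. Let $q\in X$ and $r>0$ satisfy $\mathbf B(q,r)\subseteq\operatorname{cl}\operatorname{lev}_{\le t}f$. If $v:=\max_{j\le k<N}v_k\le r/4$, then*

$$\|x_N-x_j\|\le6v+\frac{8v}{r}\|x_j-q\|.$$

*Proof.* Put $d:=\|x_N-x_j\|$, $D:=\|x_j-q\|$ and $\sigma:=\sum_{j<k<N}v_k$. Apply Lemma 3.2 with center $x_j$ and radius $0$ for $j<k<N$. Together with (3.1), this gives

$$d^2\le4v^2+4v\sigma.$$

Apply it again with center $q$ and radius $r$. Since $4v\le r$, we get

$$r\sigma\le\|x_{j+1}-q\|^2-\|x_N-q\|^2\le2\|x_{j+1}-q\|\,\|x_{j+1}-x_N\|\le2(D+2v)(d+2v).$$

Hence $d^2-4v^2\le(8v/r)(D+2v)(d+2v)$. Divide by $d+2v$ and use $16v^2/r\le4v$. □

We say that $\{x_k\}$ is *nonterminating* if no $x_k$ belongs to $X^*$. Otherwise the method reaches a solution of (1.1) in finitely many steps.

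**Theorem 3.5.** *Let $X^*\ne\emptyset$, and let $\{x_k\}$ be a nonterminating sequence generated by Algorithm 3.1 with stepsizes satisfying* (1.2) *and* (1.3)*. Then*

$$\lim_{k\to\infty}\operatorname{dist}(x_k,X_t)=0\quad\text{for every }t>f_*.$$

*Equivalently, there are $z_k\in X$ with $f(z_k)\to f_*$ and $\|x_k-z_k\|\to0$.*

*Proof.* Fix $x^*\in X^*$. Since $f(x_k)>f_*$ for all $k$, Lemma 3.2 with radius $0$ gives $\|x_j-x^*\|^2\le\|x_0-x^*\|^2+4V_j$. By (1.3), there is therefore a constant $M$ such that

$$v_k\|x_j-x^*\|\le M\quad\text{whenever }j\le k.\tag{3.3}$$

Fix $t>f_*$, and choose $r>0$ with $\mathbf B(x^*,r)\subseteq\operatorname{lev}_{\le t}f$. Suppose that $\operatorname{dist}(x_N,X_t)\ge\delta>0$ along a subsequence of indices $N$. For large $N$ in this subsequence, let $j=j(N)$ be the last index before $N$ with $x_j\in X_t$. Lemma 3.3 gives $j\to\infty$, and so $v:=\max_{j\le k<N}v_k\to0$. After passing to a further subsequence, one of two cases occurs.

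*Case 1: the points $x_j$ are bounded.* Put $q:=x^*$. Then $v\|x_j-q\|\to0$.

*Case 2: $\|x_j-x^*\|\to\infty$ and $e_j:=(x_j-x^*)/\|x_j-x^*\|\to e$.* Then $e$ is a recession direction of both closed convex sets $X$ and $\operatorname{cl}\operatorname{lev}_{\le t}f$. Hence $q:=x^*+\|x_j-x^*\|e$ belongs to $X$, and $\mathbf B(q,r)\subseteq\operatorname{cl}\operatorname{lev}_{\le t}f$. By (3.3),

$$v\|x_j-q\|\le M\|e_j-e\|\to0.$$

In both cases Lemma 3.4 gives $\|x_N-x_j\|\to0$, which contradicts $\|x_N-x_j\|\ge\delta$. The equivalence in the statement follows by a diagonal choice of $t\downarrow f_*$. □

## 4. Sharpness of the stepsize conditions

**Theorem 4.1.** *Let $X=\mathbb R^n$, and let $\{v_k\}$ be nonincreasing and satisfy* (1.2)*.*

(i) *Suppose that $n\ge3$ and $\sum v_k^2=\infty$. Then there is a continuous quasi-convex $f:\mathbb R^n\to[0,1]$ with*

$$f_*=0,\qquad X^*\ne\emptyset,\qquad f\le\operatorname{dist}(\cdot,X^*),$$

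*and a nonterminating sequence generated by Algorithm 3.1, such that $f(x_k)=1$ for infinitely many $k$.*

(ii) *Suppose that $n\ge5$ and* (1.3) *fails. Then there are a function and a sequence as in* (i) *for which, in addition,*

$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\operatorname{lev}_{<1}f)=\infty.$$

*Proof.* The hypothesis of (ii) implies $\sum v_k^2=\infty$. We prove both parts together, building $f$ and the iterates in stages. In each stage the iterates return close to a ray, spiral far out along a thin cone around it, and then reach level $1$.

Let $\chi(s):=\min\{1,\max\{0,1+s\}\}$. For $a\in\mathbb R^n$, $g\in\mathbf S$, $\delta>0$ and $\tau\in(0,1]$, define the *ramp with normal $g$* by

$$\varphi_{a,g,\delta,\tau}(x):=\tau\,\chi(\langle g,x-a\rangle/\delta).$$

It is quasi-convex and $(\tau/\delta)$-Lipschitz. It equals $\tau$ where $\langle g,x-a\rangle\ge0$, and it vanishes exactly where $\langle g,a-x\rangle\ge\delta$. Its normal is a quasi-subgradient of it at every point. We repeatedly use the following consequence of Definition 2.1:

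$$\tilde h\ge h\ \text{ and }\ \tilde h(x)=h(x)\quad\Longrightarrow\quad\partial^*h(x)\subseteq\partial^*\tilde h(x).\tag{4.1}$$

After stage $m$ we shall have points $x_0,\dots,x_{K_m}$ with $x_{k+1}=x_k-v_kg_k$ and $g_k\in\mathbf S$. We shall also have a function $f_m$, the maximum of $0$ and finitely many ramps, with zero set $Z_m$. They will satisfy:

(a) $f_m(x_k)>0$ and $g_k\in\partial^*f_m(x_k)$ for $k<K_m$;

(b) $f_m\le\operatorname{dist}(\cdot,Z_m)$;

(c) there are $z\in\operatorname{int}(Z_m\cap\mathbf B)$ and $e\in\mathbf S$ with $\langle g,e\rangle<0$ for the normal $g$ of every ramp of $f_m$.

Start with $K_0=0$, $f_0=0$ and any $x_0$. Let $m\ge1$, and write $h:=f_{m-1}$ and $Z:=Z_{m-1}$. By (c), there is $r\in(0,1)$ such that

$$\mathbf B(z+se,\,r(1+s))\subseteq Z\quad\text{for all }s\ge0\tag{4.2}$$

for all pairs $(z,e)$ in a nonempty open subset of $\operatorname{int}\mathbf B\times\mathbf S$. We keep $(z,e)$ in this subset.

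Some new indices will be declared *low*. Each low index $k$ will satisfy

$$x_k\in Z,\qquad\langle g_k,x_k-z\rangle>0,\qquad\langle g_k,e\rangle<0.\tag{4.3}$$

Finitely many conditions of this form survive sufficiently small changes of $(z,e)$. All changes below are taken that small.

*Step 1: return.* Begin at $k=K_{m-1}$. If $h(x_k)>0$, let $g_k$ be the normal of a ramp attaining $h(x_k)$. Then $g_k\in\partial^*h(x_k)$ by (4.1).

If $x_k\in Z$, move $z$ slightly so that $x_k\notin z+\mathbb Re$. Let $q$ be the projection of $x_k$ onto the ray $z+\mathbb R_+e$, and put $g_k:=(x_k-q)/\|x_k-q\|$. Then $\langle g_k,q-z\rangle\ge0$ and $\langle g_k,e\rangle\le0$. A small change of $e$ gives (4.3), and we declare $k$ low.

If continued indefinitely, this procedure visits $Z$ infinitely often. Otherwise $z$ would eventually stay fixed, and Lemma 3.2, applied to $h$ and $\mathbf B(z,r)$, would contradict (1.2).

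We therefore reach an index $k$ with $x_k\in Z$ and $v_k\le r/4$. At this index we choose $z$ and $q$ as above, but keep the same direction until the first index $K\ge k$ with $\|x_K-q\|\le r/4$. The points $x_k,\dots,x_K$ lie on the segment $[x_k,q)$, so they belong to $Z$ and are off the line $z+\mathbb Re$. After one small change of $e$, the indices $k,\dots,K-1$ satisfy (4.3), and we declare them low. We may also assume that

$$x_K\notin z+\mathbb Re,\qquad\operatorname{dist}(x_K,z+\mathbb R_+e)<r/3.$$

The pair $(z,e)$ is now fixed for the rest of the stage. Put

$$o:=z-e,\qquad Q:=\{x_0,\dots,x_K\}\cup m\mathbf B,\qquad\Lambda:=\max_{x\in Q}\|x-o\|.$$

Note that $z\in Q$.

*Step 2: outward spiral.* Write $x_K=o+\xi_Ke+w_K$ with $w_K\perp e$. Then $\xi_K>1-r/3$ and $0<\|w_K\|<r/3$. Choose a two-dimensional subspace $E\perp e$ containing $w_K$. We construct $x_k=o+\xi_ke+w_k$, with $\xi_k>0$ and $w_k\in E$, so that

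$$\xi_{k+1}^2=\xi_k^2+\lambda_kv_k^2,\qquad\|w_{k+1}\|^2=\|w_k\|^2+(1-\lambda_k)v_k^2.$$

Here $\lambda_K\in(0,1)$ is so small that $\|w_{K+1}\|\ge v_K$. For $k>K$ we take $\lambda_k:=1/(1+\theta^2)$, where $\theta:=r/4$. In particular, $\|w_{k+1}\|\ge v_k$ for all $k\ge K$.

If the angle between $w_k$ and $w_{k+1}$ is $0$, then $\|x_{k+1}-x_k\|\le v_k$. If it is $\pi$, then $\|x_{k+1}-x_k\|\ge v_k$. Choose an angle that gives equality, and put $g_k:=(x_k-x_{k+1})/v_k$.

Since $\|x_{k+1}-o\|^2=\|x_k-o\|^2+v_k^2$, we have $\langle g_k,x_k-o\rangle=0$. As $\xi_{k+1}>\xi_k$, it follows that

$$\langle g_k,x_k-z\rangle=-\langle g_k,e\rangle>0.$$

Moreover, $\|w_k\|\le\|w_{K+1}\|+\theta\xi_k\le5r/12+r\xi_k/4$. With $s:=\max\{\xi_k-1,0\}$, this gives

$$\|x_k-z-se\|\le r/3+5r/12+r\xi_k/4\le r(1+s).$$

Thus $x_k\in Z$ by (4.2), and (4.3) holds along the spiral.

We stop the spiral at an index $J>K$, to be chosen in Step 3, and declare $K,\dots,J-1$ low. We have

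$$\|w_J\|^2\ge\frac{\theta^2}{2}\sum_{K<k<J}v_k^2.\tag{4.4}$$

The norms $\|w_k\|$ are strictly increasing. Tilting $w_J/\|w_J\|$ slightly towards $-e$ therefore gives a unit vector $u\in\mathbb Re+E$ with

$$\langle u,e\rangle<0,\qquad\langle u,x_J-o\rangle\ge\tfrac12\|w_J\|,\qquad\langle u,x_J-x_l\rangle>0\quad(K\le l<J).\tag{4.5}$$

*Step 3: reaching level $1$.* We now choose $J$ and a final index $N\ge J$, and declare some indices *high*. We also construct a finite set $\mathcal H$ of pairs $(a,g)$ that contains $(x_k,g_k)$ for every high $k$. Each pair will satisfy

$$\langle g,e\rangle<0,\qquad\langle g,a-x\rangle\ge3\ \ (x\in Q),\qquad\langle g,a-x_l\rangle>0\ \ (l\text{ low}).\tag{4.6}$$

For low $l<K$, the last condition follows from the second.

For part (i), use (4.4) to choose $J$ with $\|w_J\|\ge2\Lambda+6$. Put $N:=J$, $g_J:=u$ and $\mathcal H:=\{(x_J,u)\}$, and declare $J$ high. Then (4.5) gives (4.6).

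For part (ii), put $T:=16(m+2)^2$. For large $N$, let $J<N$ be the largest index with $\sum_{J\le k<N}v_k^2\ge T$. Then $J>K$, and this sum is at most $T+1$. Put $\kappa:=v_N/\sqrt{8(T+1)}\le1/2$. By (4.4),

$$\kappa^2\|w_J\|^2\ge\frac{\theta^2}{16(T+1)}\,v_N^2\,(V_N-V_K-T-2).$$

Because (1.3) fails, we can fix $N$ so that $\kappa\|w_J\|\ge2\Lambda+6$.

Since $n\ge5$, there is a two-dimensional subspace $E'$ orthogonal to $\mathbb Re+E$. By (4.5), every unit vector $g\in\kappa u+E'$ satisfies

$$\langle g,e\rangle<0,\qquad\langle g,x_J-x\rangle\ge3\ \ (x\in Q),\qquad\langle g,x_J-x_l\rangle\ge0\ \ (K\le l\le J).\tag{4.7}$$

For $J\le k\le N$ we take $g_k:=\kappa u+d_k$, with $d_k\in E'$ and $\|d_k\|^2=1-\kappa^2$. Then

$$x_k=x_J-\kappa\sigma_ku+y_k,\qquad\sigma_k:=\sum_{J\le i<k}v_i,\qquad y_k:=-\sum_{J\le i<k}v_id_i.$$

The direction of $d_J$ is arbitrary. For $k>J$ we choose $d_k$ so that $\langle d_k,y_k\rangle=v_k/4$. These choices give $\|y_{k+1}\|^2\ge\|y_k\|^2+v_k^2/4$. They are possible by induction, since $\dim E'=2$ and

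$$\sqrt{1-\kappa^2}\,\|y_k\|\ge(1-\kappa^2)v_J\ge v_k/4.$$

In particular, $\|y_N\|\ge\sqrt T/2$. Monotonicity of the stepsizes gives $\kappa^2\sigma_k\le\kappa^2(T+1)/v_N=v_N/8$. Hence

$$\langle g_k,x_k-x_J\rangle=v_k/4-\kappa^2\sigma_k>0\quad(J<k\le N).\tag{4.8}$$

By (4.7), the index $J$ satisfies (4.3), and we declare it low. Declare $J+1,\dots,N$ high, and put

$$\tilde g:=\kappa u+\sqrt{1-\kappa^2}\,\frac{y_N}{\|y_N\|},\qquad\mathcal H:=\{(x_k,g_k):J<k\le N\}\cup\{(x_J+\tilde g,\tilde g)\}.$$

By (4.8), every pair in $\mathcal H$ has $\langle g,a-x_J\rangle>0$, so (4.7) gives (4.6). Furthermore,

$$\langle\tilde g,x_N-(x_J+\tilde g)\rangle\ge\sqrt T/4-2=m.\tag{4.9}$$

*Step 4: the new function.* Put $K_m:=N+1$. Choose $\delta\in(0,1)$ smaller than all the numbers $\langle g_l,x_l-z\rangle$ and $\langle g,a-x_l\rangle$, where $l$ is low in this stage and $(a,g)\in\mathcal H$. Choose $0<\tau<\min\{\delta,1/m\}$ smaller than every positive number among $h(x_0),\dots,h(x_N)$. Let $f_m$ be the maximum of $h$ and the ramps

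$$\varphi_{x_l,g_l,\delta,\tau}\quad(l\text{ low}),\qquad\varphi_{a,g,\delta,1}\ \text{ and }\ \varphi_{a-g,g,1,\tau}\quad((a,g)\in\mathcal H).$$

By (4.6), the new ramps of height $1$ vanish on $Q$ and at all low iterates. Hence $f_m(x_k)=\tau$ for low $k$ and $f_m(x_k)=1$ for high $k$. For every other $k\le N$, we have $f_m(x_k)=h(x_k)>0$. Property (a) now follows from (4.1).

The new ramps of height $\tau$ are $1$-Lipschitz and vanish on $Z_m$. If $\varphi_{a,g,\delta,1}(x)>0$, then $\langle g,a-x\rangle<1$. On the other hand, the ramp $\varphi_{a-g,g,1,\tau}$ forces $\langle g,a-x'\rangle\ge2$ for all $x'\in Z_m$. Such an $x$ therefore has $\operatorname{dist}(x,Z_m)\ge1$. Since $Z_m\subseteq Z$, property (b) follows. Property (c) holds for the current pair $(z,e)$ by (4.2), (4.3), (4.6) and the choice of $\delta$.

*Step 5: the limit.* Let $f:=\sup_mf_m$, which is quasi-convex with values in $[0,1]$. The ramps of height $1$ added at stage $m$ or later vanish on $m\mathbf B$. Therefore

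$$f_{m-1}\le f\le\max\{f_{m-1},1/m\}\quad\text{on }m\mathbf B,$$

and $f$ is continuous. The nested compact sets $Z_m\cap\mathbf B$ are nonempty, so $f_*=0$ and $X^*=\bigcap_mZ_m\ne\emptyset$. Property (b) gives $f\le\operatorname{dist}(\cdot,X^*)$.

Later stages do not change the values at $x_k$ for $k<K_m$. By (a) and (4.1), $\{x_k\}$ is thus a nonterminating sequence generated by Algorithm 3.1 for $f$. In every stage $f(x_N)=1$, which proves (i). In part (ii), (4.9) shows that $f=1$ on $\mathbf B(x_N,m)$. This proves (ii). □

Replacing $f$ by $f^p$ leaves the quasi-subdifferentials unchanged. The examples can therefore be made to satisfy the Hölder condition of any prescribed order.

**Corollary 4.2.** *Let $\{v_k\}$ be nonincreasing and satisfy* (1.2)*. Consider all problems* (1.1) *in $\mathbb R^n$ with $f$ continuous and $X^*\ne\emptyset$, and all nonterminating sequences generated by Algorithm 3.1.*

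(i) *For $n\ge3$, $f(x_k)\to f_*$ always holds if and only if $\sum v_k^2<\infty$.*

(ii) *For $n\ge5$,* (1.4) *always holds if and only if* (1.3) *holds.*

*Both equivalences remain true for the subclass satisfying the Hölder condition of a given order. For $v_k=c(k+1)^{-\gamma}$ with $c>0$ and $0<\gamma\le1$, the two conditions are $\gamma>1/2$ and $\gamma\ge1/4$, respectively.*

*Proof.* Necessity follows from Theorem 4.1, and sufficiency in (ii) is Theorem 3.5. Sufficiency in (i) is essentially known [5, 7]. It also follows from Theorem 3.5, because the iterates are then bounded by Lemma 3.2 and $f$ is uniformly continuous on bounded sets. Finally, $v_k^2V_k$ has order $k^{1-4\gamma}$ for $\gamma<1/2$ and tends to $0$ for $\gamma\ge1/2$. □

**Remark 4.3.** The sufficiency statements hold in every dimension and without monotonicity of the stepsizes. We do not decide necessity in (i) for $n\le2$, or in (ii) for $n\le4$.

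## 5. Conditional ϵ-subgradient method and convergence analysis

If $f$ is stable at the optimal level, then (1.4) implies $f(x_k)\to f_*$. We now show that such functions need no stepsize condition beyond (1.2). The argument tolerates errors, so we give it for the inexact method of [5].

**Algorithm 5.1.** Given errors $\epsilon_k\ge0$, proceed as in Algorithm 3.1, but choose $g_k\in\partial^*_{\epsilon_k}f(x_k)\cap\mathbf S$.

Estimate (3.1) still holds. Lemmas 3.2 and 3.3 hold, with the same proofs, when $f(x_k)$ is replaced by $f(x_k)-\epsilon_k$. In particular, (1.2) and $\limsup\epsilon_k=\epsilon<\infty$ imply

$$\liminf_{k\to\infty}f(x_k)\le f_*+\epsilon.\tag{5.1}$$

The next lemma limits the number of well separated levels that the iterates can climb.

**Lemma 5.2.** *Let $\{x_k\}$ be generated by Algorithm 5.1, with $v_k\le v$ and $\epsilon_k\le\eta$ for all $k\ge j$. Let $m:=13n+1$. Suppose that $t_0\le s_0\le t_1\le\dots\le s_{m-1}\le t_m$ satisfy*

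$$X_{t_i}+2v\mathbf B\subseteq\operatorname{lev}_{\le s_i}f,\qquad X_{s_i+\eta}+2v\mathbf B\subseteq\operatorname{lev}_{\le t_{i+1}}f\qquad(0\le i<m).\tag{5.2}$$

*If $f(x_j)\le t_0$, then $f(x_N)\le t_m$ for all $N\ge j$.*

*Proof.* Suppose that $f(x_N)>t_m$. For $0\le i\le m$, let $k_i$ be the last index in $[j,N]$ with $f(x_{k_i})\le t_i$, and put $y_i:=x_{k_i}$. Then $k_i<N$.

Fix $i<m$. The iterate following $y_{i+1}$ has value greater than $t_{i+1}$, and by (3.1) it lies within distance $2v$ of $y_{i+1}$. The second inclusion in (5.2) therefore forces $f(y_{i+1})>s_i+\eta$. All later iterates up to $x_N$ have larger values than $y_{i+1}$, so

$$f(x_k)>s_i+\eta\quad\text{for }k_{i+1}\le k\le N.$$

In particular, $k_i<k_{i+1}$ and $y_i\ne y_{i+1}$.

For the same indices $k$, the first inclusion in (5.2) gives $\mathbf B(y_i,2v)\subseteq\operatorname{lev}_{<f(x_k)-\epsilon_k}f$. By (3.2), $\|x_k-y_i\|$ is nonincreasing for $k_{i+1}\le k\le N$. Thus $y_0,\dots,y_m$ satisfy the hypotheses of Lemma 2.4, which contradicts $m>13n$. □

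**Theorem 5.3.** *Let $\{x_k\}$ be any sequence generated by Algorithm 5.1 with stepsizes satisfying* (1.2) *and with $\limsup\epsilon_k=\epsilon<\infty$. The cases $X^*=\emptyset$ and $f_*=-\infty$ are allowed.*

(i) *If $\epsilon=0$ and $f$ is stable at the optimal level, then $\lim_{k\to\infty}f(x_k)=f_*$.*

(ii) *If $f$ is uniformly continuous on $X+\mathbf B$, then*

$$\limsup_{k\to\infty}f(x_k)\le f_*+(13n+2)\epsilon.$$

*Proof.* Let $m:=13n+1$. Suppose that levels as in Lemma 5.2 exist for some $v>0$ and $\eta>\epsilon$, with $t_0>f_*+\epsilon$. By (5.1), there are arbitrarily large $j$ with $f(x_j)\le t_0$. The lemma then gives $\limsup f(x_k)\le t_m$. It remains to choose the levels.

(i) Take any $t_m>f_*$ and proceed downwards. Given $t_{i+1}>f_*$, stability provides $s_i'\in(f_*,t_{i+1})$ and $r_i'>0$ with $X_{s_i'}+r_i'\mathbf B\subseteq\operatorname{lev}_{\le t_{i+1}}f$. Choose $s_i\in(f_*,s_i')$. Stability again provides $t_i\in(f_*,s_i)$ and $r_i>0$ with $X_{t_i}+r_i\mathbf B\subseteq\operatorname{lev}_{\le s_i}f$. Then (5.2) holds with

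$$2v:=\min_i\min\{r_i,r_i'\},\qquad\eta:=\min_i(s_i'-s_i).$$

Since $t_m>f_*$ was arbitrary and $f(x_k)\ge f_*$, assertion (i) follows.

(ii) Take any $t_0>f_*+\epsilon$ and $\sigma>0$. Put $\eta:=\epsilon+\sigma$, $s_i:=t_i+\sigma$ and $t_{i+1}:=s_i+\eta+\sigma$. By uniform continuity, (5.2) holds for small $v>0$. Hence $\limsup f(x_k)\le t_0+m(\epsilon+3\sigma)$. Let $\sigma\downarrow0$ and $t_0\downarrow f_*+\epsilon$. □

**Remark 5.4.** (i) Let $f$ be continuous and coercive, and let $\epsilon_k=0$. Lemma 2.3 and Theorem 5.3(i) give $f(x_k)\to f_*$, and compactness then gives $\operatorname{dist}(x_k,X^*)\to0$. Thus Theorem 5.3 contains [5, Theorem 3.4(ii)], without the Hölder condition.

(ii) By Theorem 4.1(i), for $n\ge3$ stability cannot be replaced in Theorem 5.3(i) by continuity together with the Hölder condition. We do not claim that the factor $13n+2$ is optimal.
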